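# On static search in an arbitrary family of k-element sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown set is drawn uniformly from a known family of at most $M$ sets of cardinality $k$. It is to be found by tests chosen in advance, the result of a test being a given non-constant function of the number of common elements of the tested and the unknown set. We keep $k\ge2$ fixed, let $M\to\infty$, and then let the error probability tend to $0$. We prove that the hardest family needs asymptotically $c\log_2M$ tests, and give an entropy formula for $c$. For tests of disjointness we evaluate $c$ for every $k$. For graphs it equals $1/h((\sqrt5-1)/2)=1.042\ldots$, where $h$ is the binary entropy, and for large $k$ it is asymptotic to $ek/(2\log_2k)$. Among two-valued tests, only parity has $c=1$.

## 1. Introduction

We consider search problems of the following form. An integer $k\ge2$ and a non-constant function $\tau$ on $\{0,1,\dots,k\}$ are fixed, and $\mathcal T$ is a family of $k$-element subsets of a finite set. Any subset $F$ may be tested, and if the unknown set is $T\in\mathcal T$, the answer is $\tau(|F\cap T|)$. A static strategy of length $N$ is a sequence $S=(F_1,\dots,F_N)$. Its result $t(S,T)$ is the vector of the $N$ answers.

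A member of $\mathcal T$ is *ambiguous* if another member has the same result. Let $N(\mathcal T,\tau,\varepsilon)$ be the least length of a strategy for which at most $\varepsilon|\mathcal T|$ members are ambiguous.

Sebő (1985) defined this quantity for general families and tests. He estimated it for the complete family, consisting of all $k$-subsets of an $n$-set, with
$$\tau_1(j)=j,\qquad \tau_2(j)=\min(j,1).$$
His estimates do not depend on $\varepsilon$, and for $\tau_2$ the answer is the counting bound $(1+o(1))\log|\mathcal T|$. (Throughout, $\log$ and entropies are to the base 2.) He ended by suggesting that a general coding theorem might lie behind these facts. For the complete family there is such a theory; see Freidlina (1975), Malyutov (1978) and the survey of Aldridge, Johnson and Scarlett (2019).

We ask what the coding theorem is for arbitrary families, and for which tests these two features of Sebő's results survive. Put
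$$W(M,\tau,\varepsilon)=\max_{|\mathcal T|\le M}N(\mathcal T,\tau,\varepsilon),$$
and denote by $\underline c(\tau,\varepsilon)$ and $\overline c(\tau,\varepsilon)$ the lower and upper limits of $W(M,\tau,\varepsilon)/\log M$ as $M\to\infty$.

Some further notation is needed. A *configuration* is a pair $\sigma=(a,J)$, where $a\in[0,1]^k$, $\sum a_i\ge1$, and $J$ is a non-empty subset of $\{1,\dots,k\}$. For a function $p:[0,1]\to[0,1]$, let $X_1,\dots,X_k$ be independent 0–1 variables with $P(X_i=1)=p(a_i)$. With the convention $\max\emptyset=0$, set
$$D(\sigma)=\min\Big(\sum_{i\in J}a_i,\ 1-\max_{i\notin J}a_i\Big),$$
$$I(\sigma,p)=H\big(\tau(X_1+\dots+X_k)\ \big|\ X_i,\ i\notin J\big).$$
Here $a_i$ stands for an element lying in about $M^{1-a_i}$ members of the family. Once the elements outside $J$ are known, up to $D\log M$ bits remain to be found, and a test supplies $I$ bits.

Let $c(\tau)$ be the least number $c$ such that
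$$\sum_j\alpha_jD(\sigma_j)\le c\,\max_p\sum_j\alpha_jI(\sigma_j,p)\tag{1}$$
for every finite system of configurations $\sigma_j$ and weights $\alpha_j\ge0$.

**Theorem 1.** *For all $0<\varepsilon<1$,*
$$1\le\underline c(\tau,\varepsilon)\le\overline c(\tau,\varepsilon)\le c(\tau).$$
*Both $\underline c(\tau,\varepsilon)$ and $\overline c(\tau,\varepsilon)$ tend to $c(\tau)$ as $\varepsilon\to0$, and to $1$ as $\varepsilon\to1$.*

Thus the worst-case asymptotics is independent of $\varepsilon$ if and only if $c(\tau)=1$. For $\tau_2$, that is, for ordinary group testing, the extremal problem (1) can be solved completely. Write $h(q)=-q\log q-(1-q)\log(1-q)$, and let $\rho_k\in(0,1)$ be the root of $\rho+\rho^k=1$.

**Theorem 2.**
$$\frac1{c(\tau_2)}=\begin{cases}h(\rho_k)&\text{if }k=2,3,\\[2pt] 2\max\limits_{0\le q\le1}q^{k-1}h(q)&\text{if }k\ge4.\end{cases}$$
*In particular, $c(\tau_2)\sim ek/(2\log k)$ as $k\to\infty$.*

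For $k=2,3,4,5$ the constant is approximately $1.042$, $1.109$, $1.329$, $1.564$. The two cases come from different extremal families. For $k=2$, half of the edges form a sparse random graph, and the other half join its vertices to a few centres. For $k\ge4$, one takes about $\sqrt M$ random $(k-1)$-sets on about $\sqrt M$ points and extends each by one point in about $\sqrt M$ ways.

The closest earlier work concerns $\tau_2$ and $\varepsilon=0$. Gonen, Langberg and Sprintson (2022) proved that $O(k\log M)$ static tests always suffice; see also Vorobyev (2022) and De Bonis (2023). Their lower bound $\Omega(k\log M/\log k)$ comes from the complete family, so it is lost as soon as $\varepsilon>0$. Vorobyev showed that for fixed $k$, adaptive search needs only $(1+o(1))\log M$ tests. Theorem 2 therefore gives the exact worst-case price of being static, at vanishing error. Nikpey, Sarkar and Saeedi Bidokhti (2024) treat arbitrary distributions on a family and exhibit a gap between adaptive and static search. None of these papers determines the constant for any $k\ge2$.

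For general tests, let $Z$ be binomial with parameters $k-1$ and $x$, and put
$$\beta(x)=P\big(\tau(Z+1)\ne\tau(Z)\big),\qquad\gamma=\max_{0\le x\le1}\beta(x)h(x).$$

**Theorem 3.** (a) *For every $\tau$ we have $1/(2\gamma)\le c(\tau)\le1/\gamma$. The lower bound is attained by $\tau_2$ for $k\ge4$, and the upper bound by the majority test for odd $k$.*

(b) *If $\tau$ takes two values, then $c(\tau)=1$ if and only if $\tau$ is the parity test, that is, $\tau(j)\neq\tau(j+1)$ for all $j$.*

The upper estimates use random strategies, analysed by a threshold on the information density as in Feinstein (1954) and, for group testing, Scarlett and Cevher (2016). Having one condition for each subset of the unknown set is familiar from Slepian and Wolf (1973) and Malyutov (1978). Vorobyev (2022) groups the elements by degree in his adaptive strategies. Here the degree of an element determines the probability of putting it in a test.

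As usual, a strategy is regarded as a 0–1 matrix whose rows correspond to tests and whose columns correspond to elements. Since conditioning does not increase entropy,
$$I(\sigma,p)\ge\beta(x)h(x)\quad\text{if }p\equiv x.\tag{2}$$
As $D\le1$ and $\beta(\frac12)>0$, this gives $c(\tau)\le1/\gamma<\infty$.

Finally, let $\sigma^{(s)}$ be the configuration in which $a$ consists of $k-s$ zeros followed by $s$ ones, and $J$ is the set of positions of the ones. Then
$$D(\sigma^{(s)})=1,\qquad I(\sigma^{(1)},p)=\beta(p(0))\,h(p(1)).\tag{3}$$

## 2. Proof of Theorem 1

We begin with the upper estimate $\overline c(\tau,\varepsilon)\le c=c(\tau)$. In this section $L=\log M$.

Fix a positive integer $m$, put $A=\{0,1/m,\dots,1\}$, and consider the finitely many configurations with $a\in A^k$. The convex hull of the vectors $(cI(\sigma,p))_\sigma$ is compact. It meets the orthant $\{z:z_\sigma\ge D(\sigma)\text{ for all }\sigma\}$, since otherwise a strictly separating linear form would have non-negative coefficients and would violate (1). Hence there are functions $p_1,\dots,p_r$ and weights $w_1,\dots,w_r\ge0$ of sum $c$ with $\sum_jw_jI(\sigma,p_j)\ge D(\sigma)$ for all these $\sigma$.

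Adjoin $p_0\equiv\frac12$ with weight $w_0=4/(m\beta(\frac12))$. By (2),
$$\sum_{j=0}^rw_jI(\sigma,p_j)\ge D(\sigma)+\frac4m.\tag{4}$$

Let $|\mathcal T|\le M$, and discard the elements lying in no member. For $E\neq\emptyset$ let $d(E)$ be the number of members containing $E$, and put $d(\emptyset)=M$. Define $b(v)\in[0,1]$ by $d(\{v\})=M^{1-b(v)}$. Let $a(v)$ be the least element of $A$ which is at least $b(v)+1/m$, or $1$ if there is none. Thus $b(v)\le a(v)\le b(v)+2/m$.

Call $T\in\mathcal T$ *good* if
$$d(T\setminus U)\prod_{v\in U}M^{-b(v)}\le M^{1/m}\quad\text{for all }\emptyset\ne U\subseteq T.\tag{5}$$
We have $\sum_vM^{-b(v)}=k|\mathcal T|/M$. So the sum of the left-hand side of (5), over all $T$ and all $s$-element subsets $U$ of $T$, is at most
$$\Big(\sum_{|E|=k-s}d(E)\Big)\Big(\frac{k|\mathcal T|}M\Big)^s\le\binom ksk^s|\mathcal T|\qquad(1\le s\le k).$$
Hence at most $(k+1)^kM^{-1/m}|\mathcal T|$ members are not good.

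Let $T$ be good. Taking $U=T$ in (5) gives $\sum_{v\in T}b(v)\ge1-1/m$, so $\sum_{v\in T}a(v)\ge1$. Therefore the numbers $a(v)$, $v\in T$, together with a non-empty $U\subseteq T$, form a configuration $\sigma$. From (5), and from $d(T\setminus U)\le M^{1-b(v)}$ for $v\in T\setminus U$, we get
$$\log d(T\setminus U)\le\big(D(\sigma)+2/m\big)L.\tag{6}$$

Now construct a random matrix with independent entries. For each $j=0,\dots,r$ take $\lceil w_jL\rceil$ rows in which the entry of column $v$ is 1 with probability $p_j(a(v))$. The length is $N=(c+w_0)L+O(1)$.

Let $Q(T,U)$ be the conditional probability, given the columns of $T\setminus U$, of the value that $t(S,T)$ actually takes. This random variable is a function of the columns of $T$. Call $T$ *informative* if
$$Q(T,U)\le M^{-1/m}/d(T\setminus U)\quad\text{for all }\emptyset\ne U\subseteq T.$$
The variable $-\log Q(T,U)$ is a sum of $N$ independent terms. Each has second moment at most $2(k+1)$, because $x\log^2x\le2$ on $(0,1]$. If $T$ is good, then by (4) and (6) the expectation of the sum is at least $\log d(T\setminus U)+2L/m$. By Chebyshev's inequality, a good member is informative with probability $1-O(1/L)$, uniformly in $\mathcal T$ and $T$.

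Next let $T\ne T'$ be any two members, and put $E=T\cap T'$. Fix the columns of $T$, and thereby $y=t(S,T)$. The conditional probability $q$ of the event $t(S,T')=y$ depends only on $y$ and the columns of $E$. On this event $Q(T',T'\setminus E)=q$, so $T'$ can be informative only if $q\le M^{-1/m}/d(E)$. It follows that
$$P\big(T'\text{ is informative and }t(S,T')=t(S,T)\big)\le M^{-1/m}/d(E).$$
At most $d(E)$ members $T'$ have $T\cap T'=E$. The sum of these probabilities over all $T'\neq T$ is therefore at most $2^kM^{-1/m}$.

Let $\mathcal E$ consist of the members which are not informative, or which share their result with another informative member. We have shown that the expectation of $|\mathcal E|/|\mathcal T|$ tends to 0, uniformly in $\mathcal T$. The members outside $\mathcal E$ have pairwise different results, so at most $2|\mathcal E|$ members are ambiguous. Hence $\overline c(\tau,\varepsilon)\le c+w_0$, and we let $m\to\infty$.

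**Proof of the lower estimate as $\varepsilon\to0$.** We construct families in which every test meets the elements of the unknown set almost independently. A *box* in $V_1\times\dots\times V_l$ is a set $F_1\times\dots\times F_l$ with $F_i\subseteq V_i$.

**Lemma 1.** *Let $\Omega\subseteq V_1\times\dots\times V_l$, where $l\ge1$, and let $\nu=\sum|V_i|$ and $1\le K\le|\Omega|$. Then $\Omega$ has a $K$-element subset in which the relative frequency of every box differs by at most $\sqrt{\nu/K}$ from its relative frequency in $\Omega$.*

*Proof.* In a sample of size $K$ drawn without replacement, the relative frequency of a given set deviates from its mean by more than $\delta$ with probability at most $2e^{-2K\delta^2}$ (Hoeffding, 1963). There are at most $2^\nu$ boxes, and $2^\nu\cdot2e^{-2\nu}<1$. □

Fix configurations $\sigma_1,\dots,\sigma_r$ and weights $\alpha_j\ge0$ of sum 1. Let $M$ be large, and put $n=M/L^2$ and $K=\lfloor nL^{3/2}\rfloor$. For each number $x$ occurring as a coordinate in these configurations, take a set $V_x$ of $\lceil n^xL\rceil$ elements. These sets are to be disjoint.

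Consider one configuration $\sigma_j=(a,J)$, and write
$$D=D(\sigma_j),\qquad\Omega'=\prod_{i\notin J}V_{a_i},\qquad\Omega''=\prod_{i\in J}V_{a_i}.$$
If $|\Omega'|\le\lceil n^{1-D}L^2\rceil$, let $B=\Omega'$; this includes the case of an empty product, which is a single point. Otherwise choose $B\subseteq\Omega'$ of size $\lceil n^{1-D}L^2\rceil$ by Lemma 1. Since $a_i\le1-D$ for $i\notin J$, the frequencies of boxes change by $O(L^{-1/2})$.

In both cases $|B\times\Omega''|\ge nL^2\ge K$. In the first case this follows from $\sum a_i\ge1$ and $k\ge2$, and in the second from $\sum_{i\in J}a_i\ge D$. Apply Lemma 1 again to choose $K$ elements of $B\times\Omega''$. Among these $k$-tuples every box has the same frequency as in $\prod_iV_{a_i}$, up to $O(L^{-1/4})$.

Only $o(K)$ of the chosen tuples have two equal coordinates. Indeed, suppose $a_i=a_l$ with $i\ne l$. The frequency of the box $\{v_i\in F,\ v_l\notin F\}$, averaged over all $F\subseteq V_{a_i}$, is a quarter of the frequency of $\{v_i\ne v_l\}$. In the full product the latter frequency is at least $1-1/L$, so among the chosen tuples it is $1-o(1)$.

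Delete the tuples with two equal coordinates and call the remaining set $C_j$. Let $\mathcal T$ be the family of the underlying sets of the tuples in $C_1\cup\dots\cup C_r$. Then $|\mathcal T|\le rK\le M$.

Let $S=(F_1,\dots,F_N)$ leave at most $\varepsilon|\mathcal T|$ members ambiguous, and put $p_l(x)=|F_l\cap V_x|/|V_x|$. Let $\xi$ be uniform on $C_j$, let $\xi'$ consist of its coordinates outside $J$, and let $Y=(Y_1,\dots,Y_N)$ be the result for its underlying set. We have
$$\big(D(\sigma_j)-o(1)\big)L\le\log|C_j|-\log|B|\le H(\xi\mid\xi')\le H(\xi\mid Y)+\sum_{l=1}^NH(Y_l\mid\xi').\tag{7}$$

A set underlies at most $k!$ tuples. So the underlying set of $\xi$ is ambiguous with probability at most $k!\,\varepsilon rK/|C_j|\le2rk!\,\varepsilon$. Conditioning on whether this happens, we obtain
$$H(\xi\mid Y)\le1+\log k!+2rk!\,\varepsilon L.$$

By the property of boxes, the joint distribution of the indicators of the events $\xi_i\in F_l$ is within $o(1)$ of that of independent variables with means $p_l(a_i)$, uniformly in $F_l$. Those with $i\notin J$ are functions of $\xi'$. The uniform continuity of entropy therefore gives
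$$H(Y_l\mid\xi')\le I(\sigma_j,p_l)+o(1).$$

Insert these two estimates in (7), multiply by $\alpha_j$ and sum over $j$:
$$\Big(\sum_j\alpha_jD(\sigma_j)-2rk!\,\varepsilon-o(1)\Big)L\le N\Big(\max_p\sum_j\alpha_jI(\sigma_j,p)+o(1)\Big).$$
Let $M\to\infty$ and then $\varepsilon\to0$. We see that $\liminf_{\varepsilon\to0}\underline c(\tau,\varepsilon)$ satisfies every inequality (1), so it is at least $c(\tau)$.

**Proof of the remaining statements.** On a family of $M$ sets with $k-1$ common elements, each test has at most two answers. Thus $2^N\ge(1-\varepsilon)M$, and $\underline c(\tau,\varepsilon)\ge1$.

For the limit $\varepsilon\to1$, fix $m$ and let $|\mathcal T|\le M$. A random colouring shows that the elements can be split into classes $V_1,\dots,V_k$ so that the family $\mathcal T'$ of members meeting every class has at least $k!\,k^{-k}|\mathcal T|$ members. Write these as $(v_1,\dots,v_k)$ with $v_i\in V_i$.

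Choose $j$ with $\tau(j)\ne\tau(j+1)$, and let $G_i$ be a union of $j$ classes other than $V_i$. On $\mathcal T'$, the test $G_i\cup F$ with $F\subseteq V_i$ tells whether $v_i\in F$. The tests $G_i$ and $G_i\cup V_i$ give different answers on a member of $\mathcal T'$, and equal answers on a set missing $V_i$. So these $2k$ tests separate $\mathcal T'$ from the other members.

Let $P$ be the uniform distribution on $\mathcal T'$, and put $x_i(T)=-\log P(v_i\mid v_1,\dots,v_{i-1})$. Then $\sum_ix_i(T)=\log|\mathcal T'|\le L$. There is a subfamily $\mathcal T''$ of at least $(m+1)^{-k}|\mathcal T'|$ members on which all the numbers $y_i=\lfloor mx_i(T)/L\rfloor$ are constant.

For each $i$ add $N_i=\lceil(y_i+2)L/m\rceil$ tests $G_i\cup F$, with independent uniformly random $F\subseteq V_i$. The total length is at most $(1+2k/m)L+3k$, and $N_i\ge x_i(T)+L/m$ on $\mathcal T''$. Two members of $\mathcal T'$ differing exactly in the coordinates in $J$ have the same result with probability $\prod_{i\in J}2^{-N_i}$. Hence the expected number of ambiguous members of $\mathcal T''$ is at most
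$$M^{-1/m}|\mathcal T'|\sum_{J\ne\emptyset}\ \sum_{T\in\mathcal T'}P(v_i:i\notin J)\prod_{i\in J}P(v_i\mid v_1,\dots,v_{i-1}).$$
The inner sum is at most 1, as one sees by summing first over the $v_i$ with $i\in J$, in decreasing order of $i$.

So for large $M$ some choice of the tests leaves at least half of $\mathcal T''$ unambiguous. Thus $\overline c(\tau,\varepsilon)\le1+2k/m$ whenever $1-\varepsilon\le\frac12k!\,k^{-k}(m+1)^{-k}$. □

## 3. Proof of Theorem 2

Denote by $R$ the asserted value of $1/c(\tau_2)$. For the upper estimate we find a single function $p$ with $I(\sigma,p)\ge R\,D(\sigma)$ for all configurations. Write
$$p(x)=1-e^{-\lambda(x)},\quad\eta(u)=h(e^{-u}),\quad g(u)=e^u\eta(u),\quad\ell(u)=\ln\eta(u),\quad\kappa=k-1.$$
For $\tau_2$ we have
$$I(\sigma,p)=\exp\Big(-\sum_{i\notin J}\lambda(a_i)\Big)\,\eta\Big(\sum_{i\in J}\lambda(a_i)\Big).\tag{8}$$
The function $\eta$ increases on $[0,\ln2]$ and decreases afterwards.

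**Lemma 2.** *The function $g$ is increasing and concave, with $g(0)=0$. Moreover, $-1/u^2\le\ell''(u)\le0$ for $u>0$.*

*Proof.* Expanding $\ln(1-e^{-u})$, we get
$$(\ln2)\,g(u)=u+\sum_{j\ge1}\frac{1-e^{-ju}}{j(j+1)}.$$
This proves the statements on $g$, and hence the concavity of $\ell=\ln g-u$. It also gives
$$(\ln2)\,\frac{\eta(u)}u=e^{-u}+\sum_{j\ge1}\frac1{j(j+1)}\int_1^{j+1}e^{-uy}\,dy.$$
This is the Laplace transform of a positive measure, so it is log-convex by Hölder's inequality. That is, $\ell''(u)+1/u^2\ge0$. □

The next lemma reduces the problem to one variable.

**Lemma 3.** *Let $\lambda:[0,1]\to[0,\ln2]$ be non-decreasing and concave, and suppose that*
$$e^{-\kappa\lambda(1-x)}\eta(\lambda(x))\ge Rx\qquad(0<x\le1),\tag{9}$$
$$\eta(k\lambda(1))\ge R.\tag{10}$$
*Then $I(\sigma,p)\ge R\,D(\sigma)$ for every configuration $\sigma$.*

*Proof.* We may suppose $x=D(\sigma)>0$. Put $s=|J|$. For $i\notin J$ we have $\lambda(a_i)\le\lambda(1-x)$. By concavity and monotonicity, $\lambda(a_i)\ge\min(1,a_i/x)\lambda(x)$ for every $i$. Since $\sum_{i\in J}a_i\ge x$, it follows that
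$$\lambda(x)\le\sum_{i\in J}\lambda(a_i)\le s\lambda(1).$$
By (8) and the unimodality of $\eta$, the number $I(\sigma,p)$ is at least the smaller of
$$e^{-(k-s)\lambda(1-x)}\eta(\lambda(x))\quad\text{and}\quad e^{-(k-s)\lambda(1-x)}\eta(s\lambda(1)).$$
The first is at least $Rx$ by (9). The second is log-concave in $s\in[1,k]$, so only $s=1$ and $s=k$ need be checked. For $s=1$ use (9) and $\eta(\lambda(1))\ge\eta(\lambda(x))$. For $s=k$ use (10). □

**The upper estimate for $k\ge4$.** Let $u_*$ maximize $e^{-\kappa u}\eta(u)$. Then $\ell'(u_*)=\kappa$ and $R=2e^{-ku_*}g(u_*)$. We claim that
$$\frac1{2\kappa}<u_*<\ln\frac65.\tag{11}$$
With $\Lambda=-\ln(1-e^{-u})\ge\ln(1/u)$ we have
$$\ell'(u)=\frac{\Lambda-u}{u+(e^u-1)\Lambda}.$$
The inequality $\ell'(u)>1/(2u)$ is equivalent to $\big(2-(e^u-1)/u\big)\Lambda>1+2u$. It holds for $u\le\frac16$, where the left-hand side exceeds $0.9\ln6>\frac43$. Thus $\ell'(1/(2\kappa))>\kappa$. The inequality $\ell'(\ln\frac65)<3$ is equivalent to $5^{10}<6^9$, which is true. As $\ell'$ is non-increasing and $\kappa\ge3$, (11) follows.

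Take
$$\lambda(x)=u_*+\frac{x-1/2}{\kappa}.$$
By (11), $x/\kappa<\lambda(x)<\ln2$ on $[0,1]$. Put
$$\Phi(x)=-\kappa\lambda(1-x)+\ell(\lambda(x))-\ln x.$$
Then $\Phi(\frac12)=\ln R$ and $\Phi'(\frac12)=1+1-2=0$. By Lemma 2,
$$\Phi''(x)\ge-\frac1{(\kappa\lambda(x))^2}+\frac1{x^2}\ge0.$$
Hence $\Phi\ge\ln R$, which is (9).

For (10) put $z=k/\kappa\in[1,\frac43]$. By (11), $k\lambda(1)=ku_*+z/2\ge z$, so
$$\eta(k\lambda(1))\ge e^{-ku_*}e^{-z/2}g(z).$$
The function $e^{-z/2}g(z)$ is log-concave. Its values at $1$ and $\frac43$ are $1.564\ldots$ and $1.620\ldots$, so it exceeds $1.564$ between these points. On the other hand,
$$2g(u_*)\le2g(\ln\tfrac65)=\tfrac{12}5h(\tfrac16)=1.560\ldots.$$
This proves (10).

**The upper estimate for $k=2,3$.** Let $u_1=-\ln\rho_k$, which is $0.481\ldots$ for $k=2$ and $0.382\ldots$ for $k=3$. Since $\rho_k^k=1-\rho_k$, we have $\eta(u_1)=\eta(ku_1)=R$. Take
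$$\lambda(x)=\min(x/\kappa,\ u_1).$$
Then $\lambda(1)=u_1<\ln2$, and (10) holds with equality.

We have $e^{-\kappa\lambda(1-x)}\ge e^{x-1}\ge x$, which proves (9) for $x\ge\kappa u_1$. It remains to show that
$$e^{x-1}\eta(x/\kappa)/x\ge R\qquad(0<x\le\kappa u_1).\tag{12}$$

For $k=2$ the left-hand side is $g(x)/(ex)$. It is non-increasing by Lemma 2, and at $x=u_1$ it equals $Re^{u_1-1}/u_1\ge R$.

For $k=3$ let $\Psi(x)$ be the natural logarithm of the left-hand side. It is convex on $(0,1]$ by Lemma 2. At $x_0=2\ln\frac43$,
$$\Psi(x_0)=x_0-1+\ln\frac{h(3/4)}{x_0}=-0.0810\ldots,$$
$$\Psi'(x_0)=1-\frac1{x_0}+\frac{3\log3}{8h(3/4)}=-0.0054\ldots.$$
The tangent at $x_0$ shows that $\Psi>-0.09$ on $(0,1]$, whereas $\ln R=-0.103\ldots$. This proves (12).

**The lower estimate.** For any $\tau$, the configuration $\sigma=((\frac12,\dots,\frac12),\{k\})$ has $D(\sigma)=\frac12$ and $I(\sigma,p)=\beta(p(\frac12))h(p(\frac12))$. Hence
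$$c(\tau)\ge1/(2\gamma).\tag{13}$$
For $\tau_2$ we have $\beta(x)=(1-x)^{k-1}$, so (13) is the required estimate when $k\ge4$.

Let $k=2$ or $3$, and put $q=1-p(1)$ and $z=q^k$. Then
$$I(\sigma^{(1)},p)\le h(z^{1/k}),\qquad I(\sigma^{(k)},p)=h(z).$$
Both right-hand sides are concave in $z$. For the first, the derivative in $z$ is $k^{-1}q^{1-k}\log((1-q)/q)$. The derivative of this in $q$ has the sign of $(k-1)\ln y-1-y$, where $y=q/(1-q)$, and this is negative for $k\le3$.

At $z=\rho_k^k$ both functions equal $R$. Their derivatives there have opposite signs, because $\rho_k^k<\frac12<\rho_k$. Some convex combination of them therefore has maximum $R$. Using its weights in (1), we get $c(\tau_2)\ge1/R$.

Finally, $\gamma\sim(\log k)/(ek)$ for $\tau_2$. The choice $x=1/k$ gives the lower bound. For the upper bound use $h(x)\le x\log(e/x)$. This is $O(1/k)$ if $x\le1/(k\log k)$. For larger $x$ we have $\log(e/x)\le(1+o(1))\log k$ and $x(1-x)^{k-1}\le(1+o(1))/(ek)$. □

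## 4. Proof of Theorem 3

The bounds in (a) follow from (2) and (13), and the statement on $\tau_2$ is Theorem 2. For the majority test with odd $k$,
$$\beta(x)=\binom{k-1}{(k-1)/2}\big(x(1-x)\big)^{(k-1)/2}.$$
This is largest at $x=\frac12$, so $\gamma=\beta(\frac12)$. By (3), $I(\sigma^{(1)},p)\le\gamma$ for all $p$, whence $c(\tau)=1/\gamma$.

We turn to (b). For the parity test $\beta\equiv1$, so $\gamma=1$ and $c(\tau)=1$.

Conversely, let $\tau$ take the values $\pm1$, and suppose that $c(\tau)=1$. Apply (1) with equal weights on $\sigma^{(1)},\dots,\sigma^{(k)}$. Since $I\le1$, there is a function $p$ with $I(\sigma^{(s)},p)=1$ for every $s$. By (3), $p(1)=\frac12$ and $\beta(p(0))=1$.

If $0<p(0)<1$, the last equation gives $\tau(j)\ne\tau(j+1)$ for all $j$. If $p(0)=0$, the equations $I(\sigma^{(s)},p)=1$ read
$$\sum_{j=0}^s\binom sj\tau(j)=0\qquad(s=1,\dots,k).$$
This triangular system has the unique solution $\tau(j)=(-1)^j\tau(0)$. If $p(0)=1$, the same argument applies to $\tau(k-j)$. □

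## 5. Comments

For Sebő's first test $\tau_1$ we have $\beta\equiv1$, so $c(\tau_1)=1$. His two problems thus behave differently on general families. For $\tau_1$, the worst case is $(1+o(1))\log M$ for every $0<\varepsilon<1$. For $\tau_2$, the counting bound and the independence of $\varepsilon$ both fail already for graphs.

Theorem 1 describes the hardest families of a given size. It does not give $N(\mathcal T,\tau,\varepsilon)$ for an individual family. When $c(\tau)>1$, only the limits $\varepsilon\to0$ and $\varepsilon\to1$ have been found, and the behaviour between them remains open. We have also not determined the constant for $\varepsilon=0$, or for $k$ growing with $M$.

## References

Aldridge, M., O. Johnson and J. Scarlett (2019). Group testing: an information theory perspective. *Found. Trends Commun. Inf. Theory* 15, 196–392.

De Bonis, A. (2023). Group testing in arbitrary hypergraphs and related combinatorial structures. arXiv:2307.09608.

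Feinstein, A. (1954). A new basic theorem of information theory. *Trans. IRE Prof. Group Inf. Theory* 4, 2–22.

Freidlina, V.L. (1975). On a problem of design for screening experiments. *Teor. Veroyatnost. i Primenen.* 20, 100–114.

Gonen, M., M. Langberg and A. Sprintson (2022). Group testing on general set-systems. arXiv:2202.04988.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Malyutov, M.B. (1978). The separating property of random matrices. *Math. Notes* 23, 84–91.

Nikpey, H., S. Sarkar and S. Saeedi Bidokhti (2024). Group testing with general correlation using hypergraphs. arXiv:2412.17751.

Scarlett, J. and V. Cevher (2016). Phase transitions in group testing. *Proc. 27th ACM–SIAM Symposium on Discrete Algorithms*, 40–53.

Sebő, A. (1985). On two random search problems. *J. Statist. Plann. Inference* 11, 23–31.

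Slepian, D. and J.K. Wolf (1973). Noiseless coding of correlated information sources. *IEEE Trans. Inform. Theory* 19, 471–480.

Vorobyev, I. (2022). Note on generalized group testing. arXiv:2211.04264.
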